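\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[center]{titlesec}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cond}[1]{\medskip\noindent{\bf #1.}}

\begin{document}

\title{\bf A short proof of the high-dimensional central limit theorem in semiparametric models for directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the high-dimensional central limit theorem of Qu, Chen, Yan and Chen for the degree parameters of a semiparametric directed network model. Up to a negligible error, the estimator of each set of degree parameters is a linear function of at most $n+1$ independent scalar sums. Embedding each sum in its own Brownian motion places the estimator close, in maximum norm, to a normal vector with exactly the required covariance. The argument needs no multivariate limit theorem, no Gaussian comparison inequality, no uniform convergence theory for kernel estimators and no formula for the inverse of the design. It also allows unequal error variances, polynomially many contrasts and a weaker rate condition. We state three conventions on sampling and smoothing that the original proof uses tacitly, and show by example that none can be omitted.
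\end{abstract}

\section{Introduction}

In most directed networks some nodes send or receive many more links than others, and similar nodes are linked more often than dissimilar ones. Formation models describe the first feature by two degree parameters per node and the second by a homophily coefficient. Simultaneous inference on the degree parameters then calls for a normal approximation whose dimension grows with the number $n$ of nodes.

Graham (2017) and Yan et al.\ (2019) studied models of this kind with logistic noise. Candelaria (2020) left the noise distribution unspecified in undirected networks by using the special regressor of Lewbel (1998, 2000). For directed networks, Qu, Chen, Yan and Chen (2024), hereafter QCYC, combined the special regressor with least squares, an approach that Song et al.\ (2026) carried over to paired comparisons. The main limit theorem of QCYC, their Theorem 3, approximates the joint distribution of up to $n$ sparse contrasts of the estimated degree parameters.

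The only proof of that theorem known to us is the original one. It writes down the inverse of the Gram matrix of the design in nine cases, replaces it by an approximate inverse, and obtains a rate for the homophily estimator from a covering argument and profiled estimating equations. It then relies on the uniform convergence theorem of Andrews (1995), on Nazarov's inequality, and on both the high-dimensional central limit theorem and the Gaussian comparison inequality of Chernozhukov et al.\ (2022). Approximation theorems of this type, which handle arbitrary dependence among coordinates, have since been sharpened (Aronow and Lopatto, 2026; Chernozhukov et al., 2026). Here they can be avoided altogether.

Our proof rests on three observations.
(1) The first-stage errors can be bounded directly. The density estimator is evaluated only at the sample points, so a union bound controls it, and the homophily estimator is controlled by one variance computation.
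(2) Subtracting normal equations shows that the out-degree estimates depend essentially on the row sums of the errors and on one column sum, and the in-degree estimates on the column sums. In either case the sums are independent once one entry per row is set aside, so Skorokhod's one-dimensional embedding can be applied to each of them separately.
(3) If the embedding is used to produce a whole array of normal errors, the least squares fit to that array has exactly the target distribution. No covariance matrices have to be compared.

The tools are classical. The use of the embedding for strong approximation goes back to Skorokhod (1965) and Strassen (1967). Discarding shared entries to make a fixed number of degrees independent is a familiar step for the $\beta$-model (Yan and Xu, 2013; Wang et al., 2022). Like QCYC, we finish with Nazarov's inequality, of which we include a short proof. The only results quoted without proof are the inequalities of Hoeffding and Bernstein, Skorokhod's embedding of a single random variable, and basic properties of Brownian motion.

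Sections \ref{sec:model} and \ref{sec:est} recall the model and the estimator, Section \ref{sec:theory} states the results, and Section \ref{sec:concl} concludes. The proofs are in Section \ref{sec:proofs} of the Supplementary Material, and the examples are in Section \ref{sec:examples}.

A few pieces of notation are used throughout. Put $[n]=\{1,\dots,n\}$ and $N=n(n-1)$, with $n\ge5$. A vector $y\in\R^N$ is viewed as an array $(y_{ij})_{i\ne j}$ with row sums $y_{i+}$ and column sums $y_{+j}$. For $v\in\R^{2n-1}$, the first $n$ coordinates form $v_\alpha$ and the others form $v_\beta$. Inequalities between vectors are coordinatewise, and $\I(\cdot)$ is the indicator function. The letters $c$ and $C$ stand for positive constants that do not depend on $n$.

\section{The network formation model}\label{sec:model}

Each ordered pair $i\neq j$ in $[n]$, called a dyad, carries a covariate $X_{ij}=(X_{ij1},Z_{ij}^\top)^\top$, where $Z_{ij}\in\R^p$ and $p$ is fixed. The indicator of a link from $i$ to $j$ is
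\begin{equation}\label{eq:model}
A_{ij}=\I(X_{ij1}+\mu_{ij}-\varepsilon_{ij}>0),\qquad \mu_{ij}=\alpha_{0i}+\beta_{0j}+Z_{ij}^\top\eta_0 ,
\end{equation}
where the noise $\varepsilon_{ij}$ has an unknown distribution. As in QCYC, the scale is fixed by the unit coefficient of $X_{ij1}$ and the location by $\beta_{0n}=0$. The degree parameters are $\theta_0=(\alpha_0^\top,\beta_0^\top)^\top\in\R^{n}\times\R^{n-1}$, and $\eta_0$ is the homophily parameter.

\section{Identification and estimation}\label{sec:est}

\subsection{The special regressor}

We number the conditions as QCYC do.

\cond{Condition (C1)} Given $Z_{ij}$, the variable $X_{ij1}$ has a density $f(\cdot|Z_{ij})$.

\cond{Condition (C2)} The support of this density is an interval $(B_L,B_U)$ that contains $0$ and the support of $\varepsilon_{ij}-\mu_{ij}$.

\cond{Condition (C3)} The noise $\varepsilon_{ij}$ has mean zero and is independent of $X_{ij}$.

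\medskip
Set $Y_{ij}=\{A_{ij}-\I(X_{ij1}>0)\}/f(X_{ij1}|Z_{ij})$ and $\epsilon_{ij}=Y_{ij}-\mu_{ij}$. Lewbel's identity
\[
\E(Y_{ij}|Z_{ij},\varepsilon_{ij})=\int_{B_L}^{B_U}\{\I(x>\varepsilon_{ij}-\mu_{ij})-\I(x>0)\}\,dx=\mu_{ij}-\varepsilon_{ij}
\]
turns \eqref{eq:model} into the linear model
\begin{equation}\label{eq:linear}
Y=U\theta_0+Z\eta_0+\epsilon,\qquad \E(\epsilon_{ij}|Z_{ij})=0 .
\end{equation}
Here $Z$ is the $N\times p$ matrix with rows $Z_{ij}^\top$, and $(U\theta)_{ij}=\alpha_i+\beta_j$ with $\beta_n=0$. The matrix $V=U^\top U$ is invertible, because $U\theta=0$ forces $\alpha_1,\dots,\alpha_{n-1}$, then $\beta$, and then $\alpha_n$ to vanish. Write $H=V^{-1}U^\top$ for the least squares map and $D=I_N-UH$ for the residual projection.

\cond{Condition (C4)} With probability tending to one, the smallest eigenvalue of $Z^\top DZ/N$ exceeds a number $\phi>0$.

\subsection{The estimator}

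Split $Z_{ij}$ into its $p_1$ continuous components $Z_{ij}^c$ and its discrete components $Z_{ij}^d$. For kernels $\mathcal K_{xz}$, $\mathcal K_z$ and a bandwidth $h$, put
\begin{align*}
\widehat f_{XZ}(x,z)&=\frac1{Nh^{p_1+1}}\sum_{i\ne j}\mathcal K_{xz}\Big(\frac{X_{ij1}-x}h,\frac{Z^c_{ij}-z^c}h\Big)\I(Z^d_{ij}=z^d),\\
\widehat f_{Z}(z)&=\frac1{Nh^{p_1}}\sum_{i\ne j}\mathcal K_{z}\Big(\frac{Z^c_{ij}-z^c}h\Big)\I(Z^d_{ij}=z^d),
\end{align*}
with $\mathcal K_z=1$ if $p_1=0$. Let $\widehat Y_{ij}=\{A_{ij}-\I(X_{ij1}>0)\}\widehat f_Z(Z_{ij})/\widehat f_{XZ}(X_{ij})$, where $0/0=0$. The estimators of QCYC are
\begin{equation}\label{eq:est}
\widehat\eta=(Z^\top DZ)^{-1}Z^\top D\widehat Y,\qquad
\widehat\theta=(\widehat\alpha^\top,\widehat\beta^\top)^\top=H(\widehat Y-Z\widehat\eta).
\end{equation}

\section{Theoretical Results}\label{sec:theory}

The number $\phi$ above and the numbers $\kappa$ and $m$ below may depend on $n$.

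\cond{Condition (C5)} Almost surely, $\|Z_{ij}\|_\infty\le\kappa$ for all dyads.

\cond{Condition (C6)} For some $m\in(0,1]$, we have $f(x|Z_{ij})>m$ on $(B_L,B_U)$. Inside their supports, the densities $f_Z$ of $Z_{ij}$ and $f_{XZ}$ of $X_{ij}$ have bounded continuous derivatives of order $r$ in the continuous arguments.

\cond{Condition (C7)} Both kernels are bounded and of order $r$: they integrate to one, their moments of degrees $1,\dots,r-1$ vanish, and their moments of degree $r$ exist.

\cond{Condition (C8)} The nonrandom matrices $\mathcal L_{1\alpha}$ and $\mathcal L_{1\beta}$ have $n$ and $n-1$ columns, respectively, and at most $n^C$ rows. Each row has at most $s$ nonzero entries, where $s$ is fixed.

\medskip
These conditions ask no more than those of QCYC, who require (C4) almost surely, further regularity of the kernels, and at most $n$ rows with bounded entries in (C8). Smoothness in (C6) can only be meant inside the support, since a density exceeding $m$ on $(B_L,B_U)$ jumps at the endpoints. The diagonal entries of $Z^\top DZ/N$ are at most $\kappa^2$, so $\phi\le\kappa^2$ for large $n$.

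Three further properties are used in the proof of QCYC without being listed there. We make them explicit and assume them in all our results. Let $\bar f_{XZ}=\E\widehat f_{XZ}$ and $\bar f_Z=\E\widehat f_Z$. Let $\mathcal X$ be the support of $X_{ij}$, or any nonrandom part of it outside which $A_{ij}=\I(X_{ij1}>0)$ almost surely for every dyad.

\cond{Convention (S1)} The pairs $(X_{ij},\varepsilon_{ij})$ are independent across dyads.

\cond{Convention (S2)} On $\mathcal X$, we have $\bar f_{XZ}(x,z)\ge cm$.

\cond{Convention (S3)} On $\mathcal X$, we have $|\bar f_Z(z)-\bar f_{XZ}(x,z)/f(x|z)|\le Ch^r/m$.

\begin{remark}
QCYC use (S1) when they apply inequalities for independent variables to the $\epsilon_{ij}$ and take $n^2$ as the sample size of the kernel estimators. In the proof of their Lemma 3, they treat $m$ as a lower bound for the joint density, and they take both smoothing biases to be $O(h^r)$ at all sample points. These two properties imply (S2), as $h^r=o(m)$ in our results, and (S3), as $f_Z=f_{XZ}/f$. At a point $w=(x,z)$ whose kernel windows lie inside the supports, (S3) is automatic. Indeed, Taylor's formula with (C6) and (C7) gives
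\[
\bar f_{XZ}(w)-f_{XZ}(w)=\int\mathcal K_{xz}(u)\{f_{XZ}(w+hu)-f_{XZ}(w)\}\,du=O(h^r),
\]
where $u$ shifts the continuous arguments, and likewise for $f_Z$. Thus (S3) only excludes boundary effects. Section \ref{sec:examples} shows that the central limit theorem is false if any one of the three conventions is dropped.
\end{remark}

Our first result removes the effect of estimating $f$ and $\eta_0$. Put
\[
t_n=\frac{\sqrt{\log n}}{nh^{p_1+1}},\qquad \delta_n=\frac{t_n+h^r}{m^2}.
\]

\begin{theorem}\label{thm:linear}
If (C1)--(C7) hold and $\delta_n\to0$, then
\[
\|\widehat\eta-\eta_0\|_2=O_p(\delta_n/\sqrt\phi)\qquad\text{and}\qquad
\|\widehat\theta-\theta_0-H\epsilon\|_\infty=O_p(\kappa\delta_n/\sqrt\phi).
\]
\end{theorem}

Next let $g=(g_{ij})$ have independent entries $g_{ij}\sim\mathcal N(0,\E\epsilon_{ij}^2)$, and define
\[
G=\sqrt{n-1}\,Hg,\qquad
\rho_n=\frac{\kappa}{\sqrt\phi\,m^2}\bigg[\sqrt{\frac{\log^5n}{nh^{2p_1+2}}}+\sqrt{n\log n}\,h^r\bigg].
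\]

\begin{theorem}\label{thm:coupling}
If (C1)--(C7) hold and $\rho_n\to0$, then an enlargement of the probability space carries vectors $G'$ and $G''$, each distributed as $G$, such that
\[
\|\sqrt{n-1}(\widehat\alpha-\alpha_0)-G'_\alpha\|_\infty+\|\sqrt{n-1}(\widehat\beta-\beta_0)-G''_\beta\|_\infty=O_p\big(\sqrt{\rho_n/\log n}\big).
\]
\end{theorem}

The central limit theorem follows from this coupling.

\begin{theorem}\label{thm:clt}
Let (C1)--(C8) hold, and let $\E\epsilon_{ij}^2\ge\sigma_L^2$ for all dyads and a constant $\sigma_L>0$. If $\rho_n\to0$, then
\begin{align*}
\sup_x\big|\Pp\big(\sqrt{n-1}\,\mathcal L_{1\alpha}(\widehat\alpha-\alpha_0)\le x\big)-\Pp(\mathcal L_{1\alpha}G_\alpha\le x)\big|&\to0,\\
\sup_x\big|\Pp\big(\sqrt{n-1}\,\mathcal L_{1\beta}(\widehat\beta-\beta_0)\le x\big)-\Pp(\mathcal L_{1\beta}G_\beta\le x)\big|&\to0.
\end{align*}
\end{theorem}

\begin{remark}
Theorem 3 of QCYC is the case in which all $\E\epsilon_{ij}^2$ equal a bounded $\sigma_\epsilon^2$ and
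\begin{equation}\label{eq:qcyc}
\frac{(\kappa+q_n)^2}{\phi m^2}\bigg[\sqrt{\frac{\log^5n}{nh^{2p_1+2}}}+\sqrt{n\log n}\,h^r\bigg]\to0,\qquad q_n=\max_{i\neq j}|\mu_{ij}|.
\end{equation}
In that case $HH^\top=V^{-1}$ gives $G\sim\mathcal N_{2n-1}(0,(n-1)\sigma_\epsilon^2V^{-1})$, which is their limit. Moreover, \eqref{eq:qcyc} implies $\rho_n\to0$, because $1\le\kappa/\sqrt\phi\le(\kappa+q_n)^2/\phi$.
\end{remark}

\begin{remark}
The counterpart of Theorem \ref{thm:linear} in QCYC is their Lemma 4. Its remainder contains a term in $\sqrt{\log n/n}$, inherited from their rate for $\widehat\eta$, which is not negligible on the scale $n^{-1/2}$. Theorem \ref{thm:linear} has no such term.
\end{remark}

\section{Conclusions}\label{sec:concl}

The high-dimensional central limit theorem for the degree parameters reduces to a one-dimensional coupling, applied once per row or column. The coupling does not depend on the contrasts. Theorem \ref{thm:clt} therefore covers, for example, all pairwise differences $\widehat\alpha_i-\widehat\alpha_j$ at once, as is needed in the all-pairs test for degree heterogeneity. Like the original theorem, it treats $\widehat\alpha$ and $\widehat\beta$ separately. The fixed-dimensional limit law of $\widehat\eta$ is a separate result of QCYC, which we neither use nor reprove.

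\begin{center}{\large\bf References}\end{center}
{\small
\begin{description}\itemsep0pt
\item Andrews, D. W. K. (1995). Nonparametric kernel estimation for semiparametric models. {\it Econometric Theory} 11, 560--586.
\item Aronow, P. M. and Lopatto, P. (2026). Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067.
\item Billingsley, P. (1995). {\it Probability and Measure}, 3rd ed. Wiley.
\item Candelaria, L. E. (2020). A semiparametric network formation model with unobserved linear heterogeneity. Preprint.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. {\it Probab. Theory Related Fields} 162, 47--70.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. {\it Ann. Statist.} 50, 2562--2586.
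\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
\item Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. {\it Econometrica} 85, 1033--1063.
\item Klivans, A. R., O'Donnell, R. and Servedio, R. A. (2008). Learning geometric concepts via Gaussian surface area. {\it Proc. 49th IEEE Symposium on Foundations of Computer Science}.
\item Lewbel, A. (1998). Semiparametric latent variable model estimation with endogenous or mismeasured regressors. {\it Econometrica} 66, 105--121.
\item Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. {\it J. Econometrics} 97, 145--177.
\item Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. {\it Lecture Notes in Math.} 1807, 169--187.
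\item Qu, L., Chen, L., Yan, T. and Chen, Y. (2024). Inference in semiparametric formation models for directed networks. arXiv:2405.19637 (numbering as in the version dated February 2025).
\item Skorokhod, A. V. (1965). {\it Studies in the Theory of Random Processes}. Addison-Wesley.
\item Song, H., Qu, L., Yan, T. and Chen, Y. (2026). Semiparametric analysis for paired comparisons with covariates. arXiv:2603.29333.
\item Strassen, V. (1967). Almost sure behavior of sums of independent random variables and martingales. {\it Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 2, 315--343.
\item Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.
\item Wang, Q., Zhang, Y. and Yan, T. (2022). Asymptotic theory in network models with covariates and a growing number of node parameters. arXiv:2207.09861.
\item Yan, T., Jiang, B., Fienberg, S. E. and Leng, C. (2019). Statistical inference in a directed network model with covariates. {\it J. Amer. Statist. Assoc.} 114, 857--868.
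\item Yan, T. and Xu, J. (2013). A central limit theorem in the $\beta$-model for undirected random graphs with a diverging number of vertices. {\it Biometrika} 100, 519--524.
\end{description}}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs of the linear representation and Gaussian approximation}\label{sec:proofs}

We quote three textbook results. The first two are in Vershynin (2018, Chapter 2) and the third is in Billingsley (1995, Section 37).
\begin{itemize}
\item {\it Hoeffding.} If $S$ is a sum of $k$ independent variables with values in $[-1,1]$, then $\Pp(|S-\E S|>u)\le2\exp\{-u^2/(2k)\}$ for $u>0$.
\item {\it Bernstein.} If $S$ is a sum of $k$ independent variables $\tau_l\ge0$ with $\E e^{\tau_l/2}\le2$, then $\Pp(|S-\E S|>u)\le2\exp\{-c\min(u^2/k,u)\}$ for $u>0$, with an absolute constant $c$.
\item {\it Skorokhod.} If $\xi$ is real with mean zero and finite variance, then a standard Brownian motion $W$ has a stopping time $\tau$ such that $W(\tau)$ is distributed as $\xi$ and $\E\tau=\E\xi^2$.
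\end{itemize}

\subsection{Proofs for Theorem \ref{thm:linear}}

The first lemma concerns the least squares map and the second the kernel step.

\begin{lemma}\label{lem:ls}
Every $y\in\R^N$ satisfies $\|Hy\|_\infty\le6\|y\|_\infty$ and
\begin{align}
(n-1)\|(Hy)_\alpha\|_\infty&\le2\max_i|y_{i+}|+|y_{+n}|+12\|y\|_\infty,\label{eq:rows}\\
(n-1)\|(Hy)_\beta\|_\infty&\le2\max_j|y_{+j}|+12\|y\|_\infty.\label{eq:cols}
\end{align}
\end{lemma}

\begin{proof}
Write $a=(Hy)_\alpha$, $b=(Hy)_\beta$ and $b_n=0$. The residuals $y_{ij}-a_i-b_j$ sum to zero in each row and in each of the first $n-1$ columns, hence also in the last column. So for all $i,j\in[n]$,
\[
(n-1)a_i+\sum_{k\ne i}b_k=y_{i+},\qquad (n-1)b_j+\sum_{k\ne j}a_k=y_{+j}.
\]
In particular $\sum_{k<n}a_k=y_{+n}$, and subtraction gives
\[
(n-1)(a_i-a_k)=y_{i+}-y_{k+}+b_i-b_k,\qquad (n-1)b_j=y_{+j}-y_{+n}+a_j-a_n .
\]
Average the first identity over $k<n$. We obtain \eqref{eq:rows} and \eqref{eq:cols} with $2\|Hy\|_\infty$ in place of $12\|y\|_\infty$. These bounds give $(n-3)\|Hy\|_\infty\le3(n-1)\|y\|_\infty$. As $n\ge5$, we get $\|Hy\|_\infty\le6\|y\|_\infty$, and all three claims follow.
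\end{proof}

\begin{lemma}\label{lem:kernel}
Under the hypotheses of Theorem \ref{thm:linear}, $\|\widehat Y-Y\|_\infty=O_p(\delta_n)$.
\end{lemma}

\begin{proof}
Since $\delta_n\to0$, we have $h\to0$ and $t_n=o(m)$. Condition on $X_{ij}$. Then $\widehat f_{XZ}(X_{ij})$ is an average of $N$ independent terms bounded by $Ch^{-p_1-1}$. The conditioning affects only one term, so the mean of this average is within $Ch^{-p_1-1}/N\le Ct_n$ of $\bar f_{XZ}(X_{ij})$. The same reasoning applies to $\widehat f_Z(Z_{ij})$. By Hoeffding's inequality, for a large enough $C$,
\begin{equation}\label{eq:kernel}
|\widehat f_{XZ}(X_{ij})-\bar f_{XZ}(X_{ij})|+|\widehat f_Z(Z_{ij})-\bar f_Z(Z_{ij})|\le Ct_n
\end{equation}
except with probability $4n^{-3}$. Hence \eqref{eq:kernel} holds for all dyads with probability at least $1-4/n$. If $X_{ij}\notin\mathcal X$, then $\widehat Y_{ij}=Y_{ij}=0$. Otherwise \eqref{eq:kernel}, (S2), (S3) and $f>m$ give
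\[
|\widehat Y_{ij}-Y_{ij}|\le\frac{|\widehat f_Z(Z_{ij})-\widehat f_{XZ}(X_{ij})/f(X_{ij1}|Z_{ij})|}{|\widehat f_{XZ}(X_{ij})|}
\le\frac{C(t_n+h^r)/m}{cm-Ct_n}=O(\delta_n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Work on the event in (C4), which depends only on $Z$. Put $\Delta=\widehat Y-Y$ and $P=(Z^\top DZ)^{-1}Z^\top D$. By \eqref{eq:linear}, \eqref{eq:est} and $DU=0$,
\[
\widehat\eta-\eta_0=P\Delta+P\epsilon,\qquad \widehat\theta-\theta_0-H\epsilon=H\{\Delta-Z(\widehat\eta-\eta_0)\}.
\]
The eigenvalues of $PP^\top=(Z^\top DZ)^{-1}$ are at most $1/(N\phi)$. Given $Z$, the $\epsilon_{ij}$ are independent and centered, and their variances are at most $m^{-2}$ because $|Y_{ij}|\le1/m$. Therefore
\[
\|P\Delta\|_2\le\|\Delta\|_\infty/\sqrt\phi,\qquad \E(\|P\epsilon\|_2^2\,|\,Z)\le p/(m^2N\phi)\le C\delta_n^2/\phi .
\]
With Lemma \ref{lem:kernel}, this gives the first claim. By Lemma \ref{lem:ls},
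\[
\|\widehat\theta-\theta_0-H\epsilon\|_\infty\le6\|\Delta\|_\infty+6\kappa\sqrt p\,\|\widehat\eta-\eta_0\|_2,
\]
and the second claim follows because $\kappa/\sqrt\phi\ge1$.
\end{proof}

\subsection{Proofs for Theorem \ref{thm:coupling}}

The normal approximation comes from the following lemma about a single sum. Put $\lambda_n=(n\log^3n)^{1/4}$.

\begin{lemma}\label{lem:embed}
Let $\xi_1,\dots,\xi_k$, $k\le n$, be independent and centered, with $|\xi_l|\le1$. They can be constructed jointly with mutually independent $g_l\sim\mathcal N(0,\E\xi_l^2)$ so that, for an absolute constant $C$,
\[
\Pp\Big(\Big|\sum_{l=1}^k(\xi_l-g_l)\Big|>C\lambda_n\Big)\le6n^{-2}.
\]
\end{lemma}

\begin{proof}
Let $\tau$ embed $\xi_l$ in a Brownian motion $W$. Since $\E\tau<\infty$, the martingale $W(t\wedge\tau)$ is bounded in $L^2$. It is thus a conditional expectation of $W(\tau)$, and it stays in $[-1,1]$. Stopping the martingale $e^{t/2}\cos W(t)$ at $t\wedge\tau$ and letting $t\to\infty$ gives $\E e^{\tau/2}\le1/\cos1<2$.

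Now embed $\xi_1,\dots,\xi_k$ one after another, restarting $W$ each time by the strong Markov property. This realizes them as the increments of $W$ over consecutive intervals of independent lengths $\tau_1,\dots,\tau_k$. Let $g_1,\dots,g_k$ be the increments of the same $W$ over consecutive intervals of lengths $\E\tau_1,\dots,\E\tau_k$, starting at time $0$. They have the required distribution, and
\[
\sum_l(\xi_l-g_l)=W(T)-W(\E T),\qquad T=\tau_1+\dots+\tau_k .
\]
If $u$ is a large enough constant multiple of $\sqrt{n\log n}$, Bernstein's inequality gives $\Pp(|T-\E T|>u)\le2n^{-2}$. The reflection principle, applied on each side of the fixed time $\E T$, gives
\[
\Pp\Big(\sup_{t\ge0,\ |t-\E T|\le u}|W(t)-W(\E T)|>v\Big)\le4e^{-v^2/(2u)} .
\]
Take $v=2\sqrt{u\log n}$, which is a constant multiple of $\lambda_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coupling}]
Partition the dyads into $n+1$ groups: the last column, and what remains of each row. Since $|Y_{ij}|\le1/m$ and $\mu_{ij}=\E(Y_{ij}|Z_{ij})$, we have $|\epsilon_{ij}|\le2/m$. Apply Lemma \ref{lem:embed} to the variables $m\epsilon_{ij}/2$ in each group, independently across groups, and scale back. By (S1), this defines a joint distribution of $(\epsilon,g)$ with the correct marginals. We realize it alongside the data by drawing $g$ from its conditional distribution given $\epsilon$, and we set $G'=\sqrt{n-1}Hg$.

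Let $y=\epsilon-g$. By a union bound, all $n+1$ group sums of $y$ are at most $C\lambda_n/m$ in absolute value, with probability tending to one. The normal tail bound gives $\|y\|_\infty=O_p(\sqrt{\log n}/m)=O_p(\lambda_n/m)$. Now $y_{+n}$ is a group sum, and each $y_{i+}$ differs from a group sum by at most one entry. So \eqref{eq:rows} yields
\[
\|\sqrt{n-1}(H\epsilon)_\alpha-G'_\alpha\|_\infty=O_p\big(\lambda_n/(m\sqrt n)\big).
\]
Taking the $n$ columns as the groups and using \eqref{eq:cols}, we obtain $G''$ with the same bound for the $\beta$-coordinates.

It remains to compare the rates. The definition of $\rho_n$ gives $\sqrt n\,\kappa\delta_n/\sqrt\phi\le\rho_n/\sqrt{\log n}$. Hence $\delta_n\to0$ and $h\to0$, and by Theorem \ref{thm:linear}, replacing $H\epsilon$ with $\widehat\theta-\theta_0$ costs $O_p(\rho_n/\sqrt{\log n})$. Finally, for large $n$,
\[
\frac{\lambda_n^2}{m^2n}=\frac1{m^2\log n}\sqrt{\frac{\log^5n}{n}}\le\frac{\rho_n}{\log n}.\qedhere
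\]
\end{proof}

\subsection{Proofs for Theorem \ref{thm:clt}}

The last lemma is the inequality of Nazarov (2003); see Klivans et al.\ (2008) and Chernozhukov et al.\ (2017). The proof below combines the truncation at $\sqrt{2\log M}$ used there with the monotonicity argument of Chernozhukov et al.\ (2015).

\begin{lemma}[Nazarov]\label{lem:naz}
Let $\zeta_1,\dots,\zeta_M$ be jointly normal with zero means and unit variances. For every $x\in\R^M$, the variable $\max_k(\zeta_k-x_k)$ has a density bounded by $\sqrt{2\log M}+1$.
\end{lemma}

\begin{proof}
Among coordinates $\zeta_k$ that coincide almost surely, keep only one with the smallest $x_k$. The maximum is unchanged, and it is now almost surely attained just once. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function, and let $\omega_{kl}=\E\zeta_k\zeta_l\le1$. The vector $(\zeta_l-\omega_{kl}\zeta_k)_l$ is independent of $\zeta_k$. So, given $\zeta_k=x_k+t$, the index $k$ attains the maximum with probability
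\[
\pi_k(t)=\Pp\{\zeta_l-\omega_{kl}\zeta_k\le x_l-\omega_{kl}x_k+(1-\omega_{kl})t\ \text{ for all }l\},
\]
which is nondecreasing in $t$. The maximum therefore has density $\sum_k\pi_k(t)\varphi(x_k+t)$. Integrating this over $(t,\infty)$ and using monotonicity gives $\sum_k\pi_k(t)\bar\Phi(x_k+t)\le1$. For $R\ge0$ and all real $u$,
\[
\varphi(u)=\int_u^\infty v\varphi(v)\,dv\le R\bar\Phi(u)+\varphi(R),
\]
because $v\le R+v\,\I(v>R)$. Hence the density is at most $R+M\varphi(R)$. Take $R=\sqrt{2\log M}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
We treat $\alpha$; the argument for $\beta$ is the same with $G''$ in place of $G'$. For every $\theta$, we have $\theta^\top V\theta=\sum_{i\ne j}(\alpha_i+\beta_j)^2\le2(n-1)\|\theta\|_2^2$. Hence, in the positive semidefinite order,
\begin{equation}\label{eq:cov}
\operatorname{Cov}(G)\succeq(n-1)\sigma_L^2V^{-1}\succeq(\sigma_L^2/2)I_{2n-1}.
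\end{equation}
A zero row of $\mathcal L_{1\alpha}$ puts the same nonrandom constraint on both events, so we may discard it. Multiplying a row by a positive number does not change the supremum over $x$. We may thus assume that all $M\le n^C$ coordinates of $\zeta=\mathcal L_{1\alpha}G'_\alpha$ have unit variance. By \eqref{eq:cov}, each row then has $\ell_2$-norm at most $\sqrt2/\sigma_L$, and so $\ell_1$-norm at most $\sqrt{2s}/\sigma_L$.

Put $\widehat\zeta=\sqrt{n-1}\,\mathcal L_{1\alpha}(\widehat\alpha-\alpha_0)$ and $t=\rho_n^{1/4}/\sqrt{\log n}$. Theorem \ref{thm:coupling} shows that $\|\widehat\zeta-\zeta\|_\infty=o_p(t)$. By Lemma \ref{lem:naz}, uniformly in $x$,
\begin{align*}
|\Pp(\widehat\zeta\le x)-\Pp(\zeta\le x)|&\le\Pp(\|\widehat\zeta-\zeta\|_\infty>t)+\Pp\big(|\max_k(\zeta_k-x_k)|\le t\big)\\
&\le o(1)+2t\big(\sqrt{2\log M}+1\big)=o(1).\qedhere
\end{align*}
\end{proof}

\section{Examples concerning Conventions (S1)--(S3)}\label{sec:examples}

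This section is not used in the proofs. In all the examples $p=1$, the variable $X_{ij1}$ is uniform on $(-1,1)$, $m=1/3$, $\kappa=1$, $\beta_0=0$ and $\eta_0=0$. Unless stated otherwise, $\alpha_0=0$, $\varepsilon_{ij}$ is uniform on $[-1/2,1/2]$, and all covariates and noises are independent. The variances $\E\epsilon_{ij}^2=2\E|\varepsilon_{ij}-\mu_{ij}|-\mu_{ij}^2$ are always equal, and bounded away from zero and infinity. The projection $I_N-D$ has rank $2n-1$ and fixes constants, so $Z^\top DZ/N=\operatorname{Var}(Z_{ij})+o_p(1)$ and (C4) holds with a constant $\phi$.

\subsection{The conventions can be met}

Let $Z_{ij}$ be uniform on $[0,1]$ and $h=n^{-1/6}$. Take the fourth-order kernel $\mathcal K_z(u)=\frac{105}{64}(1-u^2)^2(1-3u^2)\I(|u|\le1)$ and $\mathcal K_{xz}(u,v)=\mathcal K_z(u)\mathcal K_z(v)$. On $\mathcal X=[-1/2,1/2]\times[0,1]$ we have $\bar f_{XZ}=\bar f_Z/2\ge1/4$ for large $n$. Thus (S1)--(S3) and \eqref{eq:qcyc} hold, even though each density estimator is biased at the boundary.

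\subsection{None of them can be omitted}

Now let $Z_{ij}$ be discrete, uniform on $\{-1,1\}$ unless stated otherwise. Take $h=n^{-1/3}$ and the second-order kernel $K(u)=\frac{15}{16}(1-u^2)^2\I(|u|\le1)$. Each example below satisfies (C1)--(C8), \eqref{eq:qcyc} and two of the conventions, yet the normal approximation fails for the single coordinate $\widehat\alpha_1$. Conditioning $Z$ on the event in (C4) changes probabilities by $o(1)$, so requiring (C4) almost surely does not help.

\medskip\noindent{\it Without (S1).} Let all $X_{ij1}$ equal one uniform variable. With probability $1/2$ it lies outside $[-1/2,1/2]$, and then $\widehat Y=0$ and $\widehat\alpha=\alpha_0$. The estimation error thus has an atom of mass at least $1/2-o(1)$.

\medskip\noindent{\it Without (S2).} Let all $\alpha_{0i}=1/4$, and let $Z_{ij}$ be uniform on $n^5$ equally spaced points from $-1$ to $1$. With probability tending to one no two $Z_{ij}$ coincide, and then $\|\widehat Y\|_\infty\le h/K(0)$. The bounds on $P$ and $H$ in the proof of Theorem \ref{thm:linear} give $\widehat\alpha_1=O_p(h)$, so $\widehat\alpha_1$ is inconsistent.

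\medskip\noindent{\it Without (S3).} Put $a=1-1/n$, and let $\varepsilon_{ij}$ equal $a$ with probability $1/3$ and $-a/2$ otherwise. The function
\[
v(x)=\frac{\bar f_Z(z)}{\bar f_{XZ}(x,z)}=2\bigg/\int_{(-1-x)/h}^{(1-x)/h}K(u)\,du
\]
takes values in $[2,4]$, equals $2$ for $|x|\le1-h$, and exceeds $2+c$ for $x\ge1-h/2$. The variables $Y^*_{ij}=\{A_{ij}-\I(X_{ij1}>0)\}v(X_{ij1})$ are bounded, independent of each other and of $Z$, and for large $n$ they have mean
\[
\nu=-\frac13\int_0^a\{v(x)-2\}\,dx\le-ch .
\]
By \eqref{eq:kernel}, $\|\widehat Y-Y^*\|_\infty=O_p(t_n)=o_p(n^{-1/2})$. By Lemma \ref{lem:ls}, each row of $H$ has entries $O(1/n)$ and $\ell_1$-norm at most $6$, hence $\ell_2$-norm $O(n^{-1/2})$. The proof of Theorem \ref{thm:linear}, with $Y^*$ in place of $Y$ and $\nu$ in place of each $\alpha_{0i}$, now gives $\widehat\alpha_1=\nu+O_p(n^{-1/2})$. So $\sqrt{n-1}(\widehat\alpha_1-\alpha_{01})\to-\infty$ in probability, whereas the first coordinate of $G$ has bounded variance.

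\end{document}
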